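# NECESSARY AND SUFFICIENT CONDITIONS FOR $L_p$-NORM CONSISTENCY OF THE KERNEL REGRESSION ESTIMATE WHEN THE DENSITY OF THE REGRESSOR IS KNOWN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Singh (1991) studied the $L_p$-norm error, over a set $A$, of the kernel regression estimate whose denominator is the known density $\phi$ of the regressor. For $1<p\le q<\infty$ we determine when this estimate is consistent for every response with a finite $q$-th moment. If $\phi$ is bounded away from zero on $A$, the criterion for standard kernels is a condition of Muckenhoupt type on $\phi$. For bounded $\phi$ it holds with $q=p$, and the bandwidths need only satisfy $h_n\to0$ and $nh_n^d\to\infty$. Singh's theorem, which puts no such condition on $\phi$, is false for every $p>1$. For arbitrary $\phi$ and $A$, regular bandwidths, and bounded, compactly supported kernels that are bounded away from zero near the origin, we obtain three different exact criteria: for convergence in mean, in probability and almost surely. Finally, a change of denominator gives consistency on the whole space, in mean and almost surely, for every density, every integrable kernel of integral one, and every response with a finite $p$-th moment.

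## 1. INTRODUCTION

Let $(Y,X)$ be a random vector in $\mathbb R\times\mathbb R^d$, with regression $\mu(x)=E(Y|X=x)$ and heteroskedasticity $\sigma^2(x)=\mathrm{var}(Y|X=x)$. Both are determined by the regressions on $X$ of the responses $Z=Y$ and $Z=Y^2$. When the distribution $\lambda$ of $X$ has a known density $\phi$, one may estimate a regression by dividing a kernel average of the responses by $\phi$. Greblicki and Krzyzak (1980), Johnston (1982) and Härdle (1986) studied this estimate under continuity assumptions.

Singh (1991, Theorem 3.1) dropped continuity. He asserted that the expected $L_p(\lambda)$ error tends to zero on every set $A$ on which $\phi$ is bounded away from zero, and on the whole space when $p=1$. Besides $h_n\to0$, he assumed $EZ^2<\infty$ and $nh_n^d\to\infty$ for $p\le2$. For $p>2$ he assumed $E|Z|^{2(p-\eta)/(2-\eta)}<\infty$ and $n^{\eta/2}h_n^{d(p-1)}\to\infty$ for some $0<\eta<2$.

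More is known about estimates whose weights add up to one. Stone (1977) gave general conditions for universal consistency in mean, and Devroye and Wagner (1980) and Spiegelman and Sacks (1980) treated the Nadaraya–Watson estimate. Almost sure convergence was proved by Devroye and Krzyżak (1989) for bounded responses. Walk (2005) and Hansmann, Kohler and Walk (2019) allowed unbounded responses under further restrictions on kernels and bandwidths. Györfi, Pestov, Walk and Weiss (2026) trade moments of the response against norms of a "selection density" for nearest neighbour estimates; our function $G_{n,t}$ plays a similar role. These results do not cover Singh's estimate, whose weights can have an arbitrarily large sum.

Three other results are close to ours. Devroye (1983) settled the unweighted $L_1$ consistency of kernel density estimates, and the case $p=1$ is a routine extension of his theorem. Muckenhoupt (1975) characterized the pairs of weights for which Poisson integrals are uniformly bounded in $L_p$; this is the deterministic prototype of our Theorem 3.1 with $q=p$. Giné, Koltchinskii and Zinn (2004) found necessary and sufficient tail conditions for weighted sup-norm convergence of density estimates, under regularity assumptions on the density.

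In this paper we replace Singh's conditions by necessary and sufficient ones, with no regularity assumption on $\phi$. We know of no earlier characterization of $L_p$-norm consistency for this estimate when $p>1$. Theorem 3.1 treats Singh's sets $A$. Corollary 3.1 gives the sharp trade-off between moments of $Z$ and integrability of $\phi$, together with a counterexample to his theorem. Theorem 3.2 treats arbitrary $A$ and separates the three modes of convergence, for compactly supported kernels and regular bandwidths. Theorem 3.3 modifies the estimate so that no condition on $\phi$ is needed.

Section 2 fixes the notation. Section 3 contains the results and their proofs. Section 4 gives examples and remarks.

## 2. NOTATIONS, DEFINITIONS AND ESTIMATORS

A *response* is any integrable real random variable $Z$ defined jointly with $X$. Let $(Z_j,X_j)$, $j\ge1$, be independent copies of $(Z,X)$. Put
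$$m(x)=E(Z|X=x),\qquad \psi=m\phi,\qquad \bar\psi(x)=E(|Z|\,|X=x)\phi(x).$$
A *kernel* is a function $K\in L_1(\mathbb R^d)$ with $\int K=1$. It may change sign. We write $K_h(u)=h^{-d}K(u/h)$, and likewise for other functions. Singh's estimate, up to a reflection of $K$, is
$$\hat m_n=\hat\psi_n/\phi,\qquad \hat\psi_n(x)=n^{-1}\sum_{j=1}^nZ_jK_{h_n}(x-X_j).\tag{2.1}$$
We write $\hat\psi_n^Z$ to show the response, and often write $h$ for $h_n$. With $\kappa=\int|K|$, the modified estimate is
$$\tilde m_n=\frac{\hat\psi_n}{\max(\phi,\bar\phi_n)},\qquad \bar\phi_n(x)=(\kappa n)^{-1}\sum_{j=1}^n|K_{h_n}(x-X_j)|.\tag{2.2}$$
Bounding the denominator from below is an old device; see Spiegelman and Sacks (1980) and Walk (2005).

Unless stated otherwise, $1<p\le q<\infty$. Put $s=q/(q-p)$, with $s=\infty$ if $q=p$, so that $p/q+1/s=1$. We write $\|\cdot\|_p$ for the Lebesgue norm, $[Z]_q=(E|Z|^q)^{1/q}$, and $[f]_q$ for the norm of $f$ in $L_q(\lambda)$.

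Fix a Borel set $A\subseteq\{\phi>0\}$ with $\lambda(A)>0$, and put $w=\phi^{1-p}1_A$. For a weight $v\ge0$ let $v(D)=\int_Dv$ and $\|g\|_v^p=\int|g|^pv$. The error is
$$J_n=J_n(Z)=\int_A|\hat m_n-m|^pd\lambda=\|\hat\psi_n-\psi\|_w^p .$$
Since $\|\psi\|_w\le[Z]_p$, any two responses satisfy
$$J_n(Z)^{1/p}\le J_n(Z')^{1/p}+\|\hat\psi_n^{Z-Z'}\|_w+[Z-Z']_p.\tag{2.3}$$
Singh's restriction on $A$, which makes $w$ bounded, is
$$\operatorname*{ess\,inf}_A\phi>0.\tag{2.4}$$

Let $B(z,t)$ be the open ball with centre $z$ and radius $t$. Our criteria involve
$$G_{n,t}(z)=t^{-dp}\,w(B(z,t))\,\{\lambda(B(z,t))+1/n\}^{p-1},\qquad 1\le n\le\infty,$$
where $1/\infty=0$. Clearly
$$G_{n,t}\le(t'/t)^{dp}G_{n',t'}\qquad\text{if }t\le t'\text{ and }n'\le n.\tag{2.5}$$

We use two conditions on kernels.

**(K1)** $K\in L_p$, and $|K(u)|\le k(|u|)$ for a nonincreasing $k$ with $\int k(|u|)du<\infty$.

**(K2)** $K(u)\ge c_0>0$ for $|u|\le\rho$, for some $\rho>0$.

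**Definition.** A sequence $(h_n)$ is *admissible* if $h_n\to0$ and $nh_n^d\to\infty$. It is *regular* if it is also nonincreasing and
$$1<\liminf h_n/h_{2n}\le\limsup h_n/h_{2n}<\infty.$$
A convergence holds *a.s. for all bandwidths* if it holds for every admissible sequence on one event of probability one. This covers data-dependent bandwidths that are a.s. admissible.

A *grid* is a lattice partition of $\mathbb R^d$ into half-open cubes of equal side. The letter $N$ runs over $2,4,8,\dots$. The constants $c,C>0$ may change from line to line and do not depend on $n$ or $N$.

## 3. THE $L_p$-NORM CONVERGENCES OF THE ESTIMATORS

**Theorem 3.1.** *Assume (2.4) and (K1). If*
$$\sup_{0<t\le1}[G_{\infty,t}]_s<\infty,\tag{3.1}$$
*then for every response with $[Z]_q<\infty$:*

*(a) $EJ_n\to0$ for every admissible $(h_n)$;*

*(b) if $K$ is bounded, $J_n\to0$ a.s. for all bandwidths.*

*Conversely, assume also (K2). Suppose that for one admissible sequence with $\inf h_{n+1}/h_n>0$ we have $J_n\to0$ in probability for every $Z=f(X)$ with $[f]_q<\infty$. Then (3.1) holds.*

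**Corollary 3.1.** *Let $\tau=p(q-1)/(q-p)$, with $\tau=\infty$ if $q=p$.*

*(a) If (2.4) holds and $\phi\in L_\tau$, then (3.1) holds.*

*(b) For each $1\le\tau'<\tau$ there are a density $\phi\in L_{\tau'}$ and a ball $A$ satisfying (2.4) for which (3.1) fails.*

*(c) For each $p>1$ there are a density $\phi$ and a ball $A$, interior to its support and satisfying (2.4), with the following property. For $Z\equiv1$, every nonnegative kernel satisfying (K2), and every $h_n\to0$, we have $EJ_n\to\infty$.*

**Theorem 3.2.** *Let $\phi$ and $A$ be arbitrary. Let $K$ be bounded, have bounded support and satisfy (K2). Let $(h_n)$ be regular, and put $G_n=G_{n,h_n}$. Consider the conditions*
$$\limsup_n\,[G_n]_s<\infty;\tag{3.2}$$
$$\text{for each }\delta>0\text{ there are sets }D_n\text{ with }\lambda(D_n)\le\delta/n\text{ and }\limsup_n\,[G_n1_{D_n^c}]_s<\infty;\tag{3.3}$$
$$\sum_NN\,\lambda\{G_N>bN^{1/s}\}<\infty\quad\text{for some }b<\infty.\tag{3.4}$$
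*Then $J_n\to0$ for every response with $[Z]_q<\infty$*

*(a) in mean if and only if (3.2) holds;*

*(b) in probability if and only if (3.3) holds;*

*(c) almost surely if and only if both (3.3) and (3.4) hold.*

**Theorem 3.3.** *Let $1\le p<\infty$, let $\phi$ be any density and $K$ any kernel, and suppose $[Z]_p<\infty$. Then $\int_{\mathbb R^d}|\tilde m_n-m|^pd\lambda\to0$ in mean for every admissible $(h_n)$, and a.s. for all bandwidths.*

**Corollary 3.2.** *Let $\hat\mu_i$ and $\tilde\mu_i$ be the estimates (2.1) and (2.2) for $Z=Y^i$, $i=1,2$.*

*(a) If $p\ge1$ and $E|Y|^{2p}<\infty$, then $\tilde\mu_2-\tilde\mu_1^2\to\sigma^2$ in $L_p(\lambda)$ in both senses of Theorem 3.3.*

*(b) Suppose $|\mu|\le b$ and $E|Y|^{2q}<\infty$. Then Singh's estimate $\hat\mu_2-\min(\hat\mu_1^2,b^2)$ converges to $\sigma^2$ in $L_p(A,\lambda)$ in each mode for which the sufficient conditions of Theorem 3.1 or 3.2 hold.*

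The proofs rest on five lemmas. We use the following standard inequalities. Let $S$ be a finite sum of independent variables $\xi_j$.

* Rosenthal (1970): if $\xi_j\ge0$ and $r\ge1$, then $ES^r\le C_r\{(ES)^r+\sum E\xi_j^r\}$. If $r\ge2$, then $E|S-ES|^r\le C_r\{\sum E|\xi_j|^r+(\sum E\xi_j^2)^{r/2}\}$.
* Von Bahr and Esseen (1965): if $1\le r\le2$, then $E|S-ES|^r\le C_r\sum E|\xi_j|^r$.
* Paley–Zygmund: if $V\ge0$ and $0<EV^2<\infty$, then $P(V\ge EV/2)\ge(EV)^2/(4EV^2)$.

Interchanging sum and expectation shows that, if $[Z]_q<\infty$,
$$\sum_NNP(|Z|^q>N)<\infty,\qquad\sum_Nu_N<\infty,\quad\text{where }u_N=N^{-1}E\big(|Z|^{2q};\,|Z|^q\le N\big).\tag{3.5}$$
Truncation along a geometric sequence follows Etemadi (1981), whose method Hansmann, Kohler and Walk (2019) applied to regression.

The first lemma is a version of the theorem of Devroye (1983).

**Lemma 3.1.** *For every kernel and every response, $\|\hat\psi_n-\psi\|_1\to0$ in mean for every admissible $(h_n)$, and a.s. for all bandwidths.*

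**Proof.** Replacing $(Z,K)$ by $(Z',K')$ changes $\hat\psi_n$ in $L_1$ by at most
$$\|K\|_1\,n^{-1}\sum|Z_j-Z_j'|+\|K-K'\|_1\,n^{-1}\sum|Z_j'|,\tag{3.6}$$
whatever $h$ is. By the strong law we may therefore assume that $Z$ and $K$ are bounded, that $K$ has bounded support, and that $Z=0$ when $X$ lies outside some ball. The Cauchy–Schwarz inequality on a fixed ball then gives, for $h\le1$,
$$E\|\hat\psi_n-\psi\|_1\le\|K_h*\psi-\psi\|_1+C(nh^d)^{-1/2}.$$
This tends to zero along admissible sequences.

Changing one observation changes $\|\hat\psi_n-\psi\|_1$ by at most $C/n$. By the bounded differences inequality (McDiarmid (1989)), this norm exceeds its mean by more than $n^{-1/4}$ with probability at most $e^{-c\sqrt n}$. Apply this to the $O(n\log n)$ bandwidths $(1+1/n)^{-i}$ in $[n^{-1/d},1]$, and use the Borel–Cantelli lemma. The other bandwidths in that interval are handled by (3.6), because $\|K_t-K\|_1\to0$ as $t\to1$. □

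**Lemma 3.2.** *Let $S$ be a finite sum of independent, integrable $\xi_j\ge0$, and let $r\ge1$. Then*
$$E(S-2ES)_+^r\le C_r\sum E\xi_j^r.$$

**Proof.** For $r\le2$ use the von Bahr–Esseen inequality. Let $r>2$, scale so that $ES=1$, and put $\Lambda=\sum E\xi_j^r$. If $\Lambda\ge1$, Rosenthal's inequality suffices.

If $\Lambda<1$, write $S=S'+S''$, where $S'=\sum\xi_j1(\xi_j\le1)$. Then $ES''\le\Lambda$, so $E(S'')^r\le C(\Lambda^r+\Lambda)\le C\Lambda$. Jensen's inequality for the probability measure $\sum_jE(\xi_j\,\cdot)$ gives $(\sum E\xi_j^2)^{r-1}\le\Lambda$. Since $ES'\le1$ and $2r-2>r$,
$$E(S'-2)_+^r\le E|S'-ES'|^{2r-2}\le C\Big\{\Lambda+\big(\textstyle\sum E\xi_j^2\big)^{r-1}\Big\}\le C\Lambda.$$
Finally, $(S-2)_+\le(S'-2)_++S''$. □

**Lemma 3.3.** *Let $U\ge0$ be a bounded response. Let $\alpha\ge0$ be a bounded function equal to a constant $\alpha_Q$ on each cube $Q$ of a grid. Put*
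$$S_Q=\sum_{j\le N}U_j1_Q(X_j),\qquad T_Q=(S_Q-2ES_Q)_+,\qquad F=N^{-1}\sum_Q\alpha_QT_Q^p.$$
*Then, for $r\ge1$ and $y>0$,*
$$P\{F>C_pE(\alpha(X)U^p)+y\}\le C_{p,r}\,y^{-r}N^{1-r}E(\alpha(X)U^p)^r.$$

**Proof.** Lemma 3.2 gives $ET_Q^{pr}\le CN\,E(U^{pr}1_Q(X))$. The case $r=1$ gives $2EF\le C_pE(\alpha(X)U^p)$.

For fixed $j$, the variables $U_j1_Q(X_j)$ are nonnegative and at most one is nonzero. If $f$ and $g$ are nondecreasing functions of disjoint sets of them, then $f-f(0)$ and $g-g(0)$ are nonnegative with product zero. Hence $\mathrm{cov}(f,g)\le0$; that is, the family is negatively associated. This property is preserved by independent unions and by nondecreasing functions of disjoint subfamilies (Joag-Dev and Proschan (1983)). So the variables $\alpha_QT_Q^p$ are negatively associated.

By Shao (2000, Theorem 1), the expectation of a convex function of a finite sum of negatively associated variables does not decrease when the summands are replaced by independent ones with the same laws. Apply this to $x\mapsto(x-2EF)_+^r$. Lemma 3.2 and monotone convergence give
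$$E(F-2EF)_+^r\le CN^{-r}\sum_Q\alpha_Q^rET_Q^{pr}\le CN^{1-r}E(\alpha(X)U^p)^r.$$
Markov's inequality completes the proof. □

Call $Z$ *tame* if, for some $b$, we have $|Z|\le b$, and $Z=0$ whenever $\phi(X)>b$.

**Lemma 3.4.** *Assume (K1). There is an integrable, radially nonincreasing $L\ge0$ with the following properties. Let $[Z]_p<\infty$ and put $\varrho_n=(|\hat\psi_n|-L_h*\bar\psi)_+$.*

*(a) $E\|\varrho_n\|_p^p\le C(nh^d)^{1-p}[Z]_p^p$.*

*(b) If $K$ is bounded, $\|\varrho_n\|_p\to0$ a.s. for all bandwidths.*

*(c) Let $Z$ be tame and $(h_n)$ admissible. Then $E|\hat\psi_n(x)-\psi(x)|^p$ is bounded uniformly in $n$ and $x$, and $E\|\hat\psi_n-\psi\|_p^p\to0$. If $K$ is bounded, $\|\hat\psi_n-\psi\|_p\to0$ a.s. for all bandwidths.*

**Proof.** If $K$ is bounded, take $k$ bounded and put $L(u)=4k((|u|-\sqrt d)_+)$. Otherwise put $L(u)=2k(|u|)$. In both cases $L\ge2|K|$, so Lemma 3.2 gives
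$$E\varrho_n(x)^p\le Cn^{1-p}E|ZK_h(x-X)|^p.\tag{3.7}$$
Integration in $x$ proves (a).

For (b), use Lemma 3.3 with $U=|Z|1(|Z|^p\le N)$, $\alpha=1$, $r=2$, the dyadic grid of side $\ell$, and $y=(N\ell^d)^{(p-1)/2}$. The exceptional probability is at most $C(N\ell^d)^{1-p}u_N$, where $u_N$ is taken with $q=p$. This is summable over all pairs $(N,\ell)$ with $\ell\in2^{\mathbb Z}$ and $N\ell^d\ge1$. By (3.5), almost surely, for all large $N$ and all such $\ell$, we have $U_j=|Z_j|$ for $j\le N$ and
$$F\le C[Z]_p^p+(N\ell^d)^{(p-1)/2}.$$

Given $n$ and $h$, choose $N$ and $\ell$ with $n\le N<2n$ and $h/2<\ell\le h$. If $z$ and $z'$ lie in the same cube, then $4|K_h(x-z)|\le L_h(x-z')$. Since $S_Q\le2N\int_Q\bar\psi+T_Q$, it follows that
$$|\hat\psi_n|\le L_h*\bar\psi+L_h*\chi,\qquad\text{where }\chi=(N\ell^d)^{-1}\sum_QT_Q1_Q.$$
By Young's inequality, $\|\varrho_n\|_p^p\le C\|\chi\|_p^p=C(N\ell^d)^{1-p}F$. This tends to zero because $N\ell^d\ge2^{-d}nh^d$.

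For (c), $\bar\psi$ is bounded, so $|\hat\psi_n-\psi|\le C+\varrho_n$. The right side of (3.7) is at most $C(nh^d)^{1-p}$, which gives the uniform bound. Also
$$|\hat\psi_n-\psi|^p\le C\big(|\hat\psi_n-\psi|+\varrho_n^p\big).$$
The remaining assertions follow from (a), (b) and Lemma 3.1. □

The next lemma uses Baire category and random signs, as is classical in the theory of sequences of operators; see Stein (1961).

**Lemma 3.5.** *Assume (K2). Put $a=\rho/(4\sqrt d)$ and $g_n(z)=n^{1-p}h_n^{-dp}w(B(z,\rho h_n))$.*

*(a) If $EJ_n\to0$ for every $Z=f(X)$ with $[f]_q<\infty$, then $G_{n,ah_n}$ satisfies (3.2).*

*(b) If $J_n\to0$ in probability for all these responses, then $G_{n,ah_n}$ satisfies (3.3). Moreover, for large $n$,*
$$G_{n,ah_n}\le C(\Gamma_n+g_n),\qquad\text{with }[\Gamma_n]_s\le C\text{ and }0\le\Gamma_n\le Cn^{1/s}.\tag{3.8}$$

**Proof.** *Reduction to grids.* Take a grid of side $\ell=\rho h/\sqrt d$. Call $Q$ heavy if $\lambda(Q)\ge1/n$, and put
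$$\Gamma=\sum_{Q\text{ heavy}}h^{-dp}w(Q)\lambda(Q)^{p-1}1_Q,\qquad\gamma=\sum_Qn^{1-p}h^{-dp}w(Q)1_Q\le g_n.$$
Every ball of radius $ah=\ell/4$ lies in a cube of one of the $2^d$ grids obtained by shifts in $\{0,\ell/2\}^d$. Hence $G_{n,ah}$ is at most $C$ times the sum of $\Gamma+\gamma$ over these grids. It is enough to treat one grid.

*Uniform boundedness.* Write $\hat\psi_n^f$ for the estimate with response $f(X)$. Fix $\eta>0$. In cases (a) and (b) respectively, the sets
$$\{f:E\|\hat\psi_n^f\|_w^p\le i\text{ for all }n\ge i\},\qquad\{f:P(\|\hat\psi_n^f\|_w>i)\le\eta\text{ for all }n\ge i\},\qquad i=1,2,\dots,$$
cover $L_q(\lambda)$. They are closed, by Fatou's lemma along a.e. convergent subsequences. By Baire's theorem one of them contains a ball. Subtracting the centre and rescaling, we find $M$ and $n_0$ such that, for all $n\ge n_0$ and $[f]_q\le1$,
$$E\|\hat\psi_n^f\|_w^p\le M\ \text{ in case (a)},\qquad P(\|\hat\psi_n^f\|_w>M)\le2\eta\ \text{ in case (b)}.$$

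*Random signs.* From now on let $f\ge0$ and $[f]_q\le1$. Put
$$H(f)=\sum_Qw(Q)\Big\{(nh^d)^{-1}\sum_{j\le n}f(X_j)1_Q(X_j)\Big\}^p\ \ge\ n^{-1}\sum_{j\le n}f(X_j)^p\gamma(X_j).\tag{3.9}$$
Let $f^\epsilon=\sum_Q\epsilon_Qf1_Q$, with independent symmetric signs $\epsilon_Q$. For $x\in Q$, Jensen's inequality gives $E_\epsilon|\hat\psi_n^{f^\epsilon}(x)|^p\ge|\hat\psi_n^{f1_Q}(x)|^p$. So by (K2),
$$E_\epsilon\|\hat\psi_n^{f^\epsilon}\|_w^p\ge c_0^pH(f).$$

In case (a) it follows that $EH(f)\le C$. Now $EH(f)\ge\int f^p\gamma\,d\lambda$. Also $EH(f)\ge\int f^p\Gamma\,d\lambda$ if $f$ is constant on cubes. The converse of Hölder's inequality gives $[\gamma]_s+[\Gamma]_s\le C$, which proves (a).

In case (b), condition on the sample. Then $\hat\psi_n^{f^\epsilon}$ is a finite Rademacher sum, and its norm has comparable moments of orders $p$ and $2p$ by Kahane's inequality (Ledoux and Talagrand (1991, Theorem 4.7)). The Paley–Zygmund inequality gives
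$$P_\epsilon\{\|\hat\psi_n^{f^\epsilon}\|_w^p\ge c_0^pH(f)/2\}\ge c_p>0.$$
This also holds if some summand has infinite norm, since the sum then has infinite norm with probability at least $1/2$. Therefore:

$(*)$ For each $\eta>0$ there is an $M$ such that $P\{H(f)>M\}\le\eta$ for all large $n$, uniformly in $f$.

*The function $\Gamma$.* A given heavy cube contains an observation with probability at least $1/2$. So for large $n$, $(*)$ with $f=1$ shows that $w(Q)<\infty$ for every heavy $Q$.

Let $f$ be constant on heavy cubes and zero elsewhere. By Rosenthal's inequality, the number of observations in a heavy cube has $2p$-th moment at most $C(n\lambda(Q))^{2p}$. Minkowski's inequality then yields
$$(EH(f)^2)^{1/2}\le C\int f^p\Gamma\,d\lambda\le C\,EH(f).$$
The Paley–Zygmund inequality and $(*)$ give $\int f^p\Gamma\,d\lambda\le C$. Hence $[\Gamma]_s\le C$. Since $\Gamma$ is constant on cubes and vanishes off heavy ones, $\Gamma\le Cn^{1/s}$. This proves (3.8).

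*The function $\gamma$.* Fix $0<\delta<1$. As $\lambda$ has no atoms, there are a set $D$ with $\lambda(D)=\delta/n$ and a number $y\in[0,\infty]$ such that $\gamma\ge y$ on $D$ and $\gamma\le y$ off $D$. Take $f=(n/\delta)^{1/q}1_D$. With probability at least $\delta/2$ some observation falls in $D$, and then $H(f)\ge n^{-1/s}y$ by (3.9). So $(*)$ gives $y\le C_\delta n^{1/s}$ for large $n$.

Put $\bar\gamma=\gamma1_{D^c}$ and $\zeta=[\bar\gamma]_s$. If $s=\infty$, we have shown that $\zeta\le C_\delta$. If $s<\infty$ and $\zeta\ge1$, take $f^p=(\bar\gamma/\zeta)^{s-1}$, so that $[f]_q=1$. By (3.9),
$$H(f)\ge V=\zeta^{1-s}n^{-1}\sum_j\bar\gamma(X_j)^s,\qquad EV=\zeta,\qquad\mathrm{var}\,V\le\zeta^{2-s}y^s/n\le C_\delta\zeta^2.$$
The Paley–Zygmund inequality and $(*)$ again bound $\zeta$ by a constant depending on $\delta$, for large $n$. Deleting the union of the $2^d$ sets $D$ proves (3.3). □

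**Proof of Theorem 3.1.** If $|x-X|<t$, then $B(x,t)\subseteq B(X,2t)$. Hence, by Hölder's inequality,
$$\Big(\int_{B(x,t)}\bar\psi\Big)^p\le E\big\{|Z|^p\lambda(B(X,2t))^{p-1}1(|x-X|<t)\big\}.$$
Integrating against $w$ gives, for arbitrary $\phi$ and $A$,
$$\|t^{-d}1_{B(0,t)}*\bar\psi\|_w^p\le2^{dp}E\{|Z|^pG_{\infty,2t}(X)\}\le2^{dp}[Z]_q^p[G_{\infty,2t}]_s.\tag{3.10}$$

Under (2.4) we have $G_{\infty,t}\le Ct^{-d(p-1)}$, so (3.1) extends to all $t>0$. The level sets of $L_h$ are balls. Thus $L_h$ is a mixture, of total mass $\int L$, of uniform densities on balls centred at the origin. Minkowski's inequality and (3.10) give $\|L_h*\bar\psi\|_w\le C[Z]_q$. Since $w$ is bounded,
$$\|\hat\psi_n\|_w\le C[Z]_q+C\|\varrho_n\|_p,$$
with $C$ independent of $Z$.

Apply this bound to $Z-Z'$, where $Z'=Z1(|Z|\le b,\ \phi(X)\le b)$ is tame. By (2.3) and Lemma 3.4,
$$\limsup(EJ_n)^{1/p}\le C[Z-Z']_q.$$
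For bounded $K$, the same bound holds for $\limsup J_n^{1/p}$, a.s. for all bandwidths. Letting $b\to\infty$ through the integers proves (a) and (b).

For the converse, (2.4) gives $g_n\le C(nh_n^d)^{1-p}\to0$. By (3.8), $[G_{\infty,ah_n}]_s\le C$ for large $n$. Given a small $t$, let $n$ be the last index with $ah_n\ge t$. Then $ah_n\le Ct$, because $\inf h_{n+1}/h_n>0$. So (2.5) bounds $[G_{\infty,t}]_s$ uniformly for small $t$. For the remaining $t$, use $G_{\infty,t}\le Ct^{-d(p-1)}$. □

**Proof of Corollary 3.1.** Let $\phi^{(t)}(z)$ be the average of $\phi$ over $B(z,t)$. Under (2.4), $G_{\infty,t}\le C(\phi^{(t)})^{p-1}$. This proves (a) when $q=p$. When $q>p$ we have $\tau=1+(p-1)s$, and the inequalities of Hölder and Young give $\int(\phi^{(t)})^{(p-1)s}\phi\le\|\phi\|_\tau^\tau$.

For (b) and (c), let $0<\beta<d$. Let $\phi(x)=c_\beta|x|^{-\beta}$ on $\{|x|<1,\ x_1>0\}$, let $\phi=c_\beta$ on the rest of the unit ball, and take $A=B(0,1/2)$.

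For small $t$, we have $G_{\infty,t}\ge ct^{-\beta(p-1)}$ on $B(0,t/2)$, and $\lambda(B(0,t/2))\ge ct^{d-\beta}$. So (3.1) fails when $\beta>d/\tau$. On the other hand, $\phi\in L_{\tau'}$ when $\beta<d/\tau'$. This proves (b).

For (c), take $\beta>d/p$. On the half-ball $\{|x|<\rho h/2,\ x_1<0\}$ we have $E\hat\psi_n(x)\ge ch^{-\beta}$, while $\psi$ and $w$ are positive constants. Jensen's inequality gives $EJ_n\ge ch^{d-\beta p}\to\infty$. □

**Proof of Theorem 3.2.**

*Step 1: change of radius.* Let $a,a'>0$. By regularity there is an $i$ such that $n'=\lfloor n/2^i\rfloor$ satisfies $a'h_n\le ah_{n'}\le Ca'h_n$ for large $n$. By (2.5), $G_{n,a'h_n}\le CG_{n',ah_{n'}}$. Hence each of (3.2), (3.3) and (3.4) is unchanged when $G_n$ is replaced by $G_{n,ah_n}$, for any fixed $a>0$. Lemma 3.5 now gives the necessity of (3.2) in (a), and of (3.3) in (b) and (c).

*Step 2: a dense class.* Assume (3.3), which (3.2) implies. Let $O$ be the open set of points having a neighbourhood of finite $w$-measure. Since $G_n=\infty$ outside $O$, (3.3) gives $\lambda(O)=1$. Any response with $[Z]_q<\infty$ can therefore be approximated in $[\cdot]_q$ by tame responses $Z'=Z1(|Z|\le b,\ X\in\mathcal C)$, where $\mathcal C$ is a compact subset of $O\cap\{\phi\le b\}$.

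For such a $Z'$ and large $n$, both $\hat\psi_n$ and $\psi$ vanish outside a fixed compact set $\mathcal C'\subseteq O$, and $w(\mathcal C')<\infty$. Put $w_M=w1_{\mathcal C'}1(w>M)$. Then
$$J_n(Z')\le M\|\hat\psi_n-\psi\|_p^p+\|\hat\psi_n-\psi\|_{w_M}^p,\qquad\int w_M\to0\ \text{ as }M\to\infty.\tag{3.11}$$
Lemma 3.4(c) gives $EJ_n(Z')\to0$.

*Step 3: sufficiency in (a) and (b).* Choose $R$ with $|K|\le C1_{B(0,R)}$. Rosenthal's inequality and (3.10) give, for every response,
$$E\|\hat\psi_n^Z\|_w^p\le C\,E\{|Z|^pG_{n,2Rh_n}(X)\}.\tag{3.12}$$
Under (3.2), the right side is at most $C[Z]_q^p$ for large $n$. Then (2.3) and Step 2 prove (a).

Under (3.3), choose the sets $D_n$ for $G_{n,2Rh_n}$. With probability at least $1-\delta$, none of $X_1,\dots,X_n$ lies in $D_n$. Apply (3.12) to $(Z-Z')1_{D_n^c}(X)$. By (2.3) and Step 2, if $[Z-Z']_q<\varepsilon$ then
$$\limsup_nP\{J_n(Z)^{1/p}>3\varepsilon\}\le\delta+C_\delta\varepsilon^{-p}[Z-Z']_q^p.$$
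Let $Z'\to Z$ and then $\delta\to0$. This proves (b).

*Step 4: sufficiency in (c).* Choose $R'$ so that $\ell=R'h_N\ge Rh_n$ whenever $N/2<n\le N$. Take a grid of side $\ell$, and let $Q^+$ be the open $\ell$-neighbourhood of $Q$. Each point lies in at most $3^d$ of the sets $Q^+$.

Put $G=G_{N,(1+\sqrt d)\ell}$ and $W=\{G\le bN^{1/s}\}$. By Step 1 and (3.4), we can choose $b$ so that $\sum_NN\lambda(W^c)<\infty$. By (3.3) with $\delta=1$, there is a set $D$ with $\lambda(D)\le1/N$ such that, for large $N$,
$$[G1_W]_s\le[G1_{D^c}]_s+b\le C.$$
Let $U=|Z|1(|Z|^q\le N,\ X\in W)$. By (3.5), almost surely $U_j=|Z_j|$ for all $j\le N$ once $N$ is large.

Fix a weight $v\le w$. Put $\alpha_Q=N^{1-p}\ell^{-dp}v(Q^+)$ if $Q$ meets $W$, and $\alpha_Q=0$ otherwise. Then
$$\alpha_Q\{1+N\lambda(Q)\}^{p-1}\le CG(z)\qquad\text{for all }z\in Q.\tag{3.13}$$
In particular $\alpha\le CN^{1/s}$. In the notation of Lemma 3.3, almost surely for large $N$ and $N/2<n\le N$,
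$$|\hat\psi_n|\le C(N\ell^d)^{-1}\sum_QS_Q1_{Q^+},\qquad\text{so}\qquad\|\hat\psi_n\|_v^p\le CN^{-1}\sum_Q\alpha_Q(ES_Q)^p+CF.$$
Apply Lemma 3.3 with $r=2q/p$ and a fixed $y>0$. Since $1-r+r/s=-1$, the exceptional probability is at most $Cy^{-r}u_N$, which is summable. As $y$ is arbitrary, almost surely
$$\limsup_n\|\hat\psi_n\|_v^p\le C\limsup_NI_N,\qquad I_N=\sum_Q\alpha_Q\big\{N^{p-1}(EU1_Q(X))^p+EU^p1_Q(X)\big\}.$$

We bound $I_N$ in two ways. First, if $Z$ is tame, both expectations in $I_N$ are at most $C_Z\ell^d$. Hence
$$I_N\le C_Z\{1+(N\ell^d)^{1-p}\}\int v.$$
Taking $v=w_M$, and using (3.11) and Lemma 3.4(c), we get $J_n(Z')\to0$ a.s. for every $Z'$ of Step 2.

Second, for any $Z$, Hölder's inequality and (3.13) give, for large $N$,
$$I_N\le C\,E\{U^pG(X)\}\le C[Z]_q^p.$$
Apply this with $v=w$ to $Z-Z'$. By (2.3), $\limsup J_n(Z)^{1/p}\le C[Z-Z']_q$ a.s. Letting $Z'\to Z$ along a sequence proves that $J_n(Z)\to0$ a.s.

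*Step 5: necessity of (3.4).* By (3.8) and Step 1, it is enough to prove (3.4) with $g_N$ in place of $G_N$. Suppose that this series diverges for every $b$.

We can then split the values of $N$ into consecutive finite blocks, with $b_N=2^i$ on the $i$-th block, so that the numbers
$$\pi_N=\min\big(1,\ N\lambda\{g_N>b_NN^{1/s}\}\big)$$
have a sum between 1 and 2 on each block. Thus $\sum\pi_N=\infty$ and $\sum\pi_N/b_N<\infty$. Choose sets $D_N\subseteq\{g_N>b_NN^{1/s}\}$ with $\lambda(D_N)=\pi_N/N$. Put
$$f^q=\sum_N(N/b_N)1_{D_N},\qquad Z=\epsilon f(X),$$
where $\epsilon$ is an independent symmetric sign. Then $[Z]_q<\infty$ and $\psi=0$.

If $j\le N$ and $X_j\in D_N$, the $j$-th summand $\xi_j$ of $\hat\psi_N$ satisfies
$$\|\xi_j\|_w^p\ge c_0^pf(X_j)^pg_N(X_j)/N\ge c_0^p.$$
Given the first $N/2$ observations, such a $j\in(N/2,N]$ exists with probability at least $\pi_N/4$. Take the first one. By the triangle inequality, at least one of the two values of $\epsilon_j$ gives $\|\hat\psi_N\|_w\ge\|\xi_j\|_w$. So the conditional probability that $J_N\ge c_0^p$ is at least $\pi_N/8$. By Lévy's conditional Borel–Cantelli lemma, $J_N\ge c_0^p$ infinitely often a.s. This contradicts almost sure consistency. □

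**Proof of Theorem 3.3.** Hölder's inequality gives
$$|\hat\psi_n(x)|^p\le(\kappa\bar\phi_n(x))^{p-1}n^{-1}\sum_j|Z_j|^p|K_h(x-X_j)|.$$
Multiply by $\phi/\max(\phi,\bar\phi_n)^p$ and integrate. For every sample and every $h$ we obtain
$$\int|\tilde m_n|^pd\lambda\le\kappa^pn^{-1}\sum_j|Z_j|^p.$$
The estimate $\tilde m_n$ is linear in the response. By truncation and the strong law, it therefore suffices to treat $|Z|\le b$.

In that case $|\tilde m_n|\le\kappa b$ and $\hat\psi_n=\tilde m_n\phi+\tilde m_n(\bar\phi_n-\phi)_+$. Hence
$$\int|\tilde m_n-m|^pd\lambda\le(2\kappa b)^{p-1}\big\{\|\hat\psi_n-\psi\|_1+\kappa b\|\bar\phi_n-\phi\|_1\big\}.$$
Apply Lemma 3.1 to both terms, using the response 1 and the kernel $|K|/\kappa$ for the second. □

**Proof of Corollary 3.2.** For (a), apply Theorem 3.3 to $Y^2$ with exponent $p$ and to $Y$ with exponent $2p$. Then use
$$[\tilde\mu_1^2-\mu^2]_p\le[\tilde\mu_1-\mu]_{2p}\,[\tilde\mu_1+\mu]_{2p}.$$
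For (b), apply Theorem 3.1 or 3.2 to $Y$ and $Y^2$, and use $|\min(\hat\mu_1^2,b^2)-\mu^2|\le2b|\hat\mu_1-\mu|$. □

## 4. CONCLUDING REMARKS

Corollary 3.1(c) satisfies all the hypotheses of Singh's Theorem 3.1 for a suitable choice of bandwidths. The gap is in his Lemma 3.1. Generalized dominated convergence requires the integrals of the dominating functions to converge, and that is not checked there. Unboundedness of $\phi$ is not itself the obstacle. The density $c|x|^{-\beta}$ on the unit ball, $0<\beta<d$, satisfies (3.1) with $q=p$, because the average of $|x|^{-\beta}$ over any ball is at most a constant times its infimum there. The counterexample differs only in keeping one half of the pole.

For bounded $\phi$, Theorem 3.1 reduces Singh's moment and bandwidth conditions to $E|Z|^p<\infty$, $h_n\to0$ and $nh_n^d\to\infty$. Under (K2), neither the first nor the last can be weakened for convergence in mean. If $Z$ is symmetric and independent of $X$ with $E|Z|^p=\infty$, then $EJ_n=\infty$ for every $n$. If $Z$ is an independent symmetric sign, then
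$$E|\hat\psi_n(x)|^p\ge\tfrac12c_0^p(nh^d)^{-p}\min\{1,n\lambda(B(x,\rho h))\}.$$
By Lebesgue's differentiation theorem and Fatou's lemma, $EJ_n$ then stays away from zero along any subsequence on which $nh_n^d$ is bounded.

The three criteria of Theorem 3.2 already differ for a standard normal regressor with $A=\mathbb R^d$, a case that (2.4) excludes. Let $q>p$, $\theta=(p-1)s$ and $h_n=n^{-\nu}$, with $0<\nu d<1$. We have
$$G_n(z)\asymp\{1+(nh_n^d\phi(z))^{-1}\}^{p-1}\ \text{ for }|z|\le\log n,\qquad\lambda\{\phi<y\}\asymp y\,(\log 1/y)^{d/2-1}\ \text{ as }y\to0.$$
The region $|z|>\log n$ has probability $o(n^{-2})$ and does not affect (3.3) or (3.4). For $\theta>1$, the $s$-th power of the least norm in (3.3) is of order $1+n^{\nu d\theta-1}(\log n)^{\theta(d/2-1)}$; for $\theta\le1$ it is bounded. The terms of (3.4), for large $b$, are of order $N^{\nu d-1/\theta}(\log N)^{d/2-1}$, up to a summable error. For (3.2), use $c_n\phi^{1-p}\le G_n\le Ce^{C|z|}\phi^{1-p}$ on $\mathbb R^d$, with $c_n>0$. So the estimate is consistent for all responses with a finite $q$-th moment

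* in mean if and only if $\theta<1$;
* almost surely if and only if $\nu d\theta<1$;
* in probability if and only if $\nu d\theta<1$, or $\nu d\theta=1$ and $d\le2$.

For $p=2$, no finite moment condition guarantees convergence in mean, while almost sure convergence holds for the whole class exactly when $\nu d<1-2/q$.

Singh also estimates a variance expression proportional to $\sigma^2/\phi$. Under (2.4), division by $\phi$ is bounded on $L_p(A,\lambda)$, so Corollary 3.2 gives consistent estimates of this ratio.

The almost sure part of Theorem 3.1 is proved only for bounded kernels, and Theorem 3.2 only for compactly supported kernels and regular bandwidths. We do not know the exact criteria outside these classes. Theorem 3.3 has none of these restrictions.

## REFERENCES

Devroye, L. (1983). The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates. *Ann. Statist.* 11, 896–904.

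Devroye, L. and Krzyżak, A. (1989). An equivalence theorem for $L_1$ convergence of the kernel regression estimate. *J. Statist. Plann. Inference* 23, 71–82.

Devroye, L. and Wagner, T.J. (1980). Distribution-free consistency results in nonparametric discrimination and regression function estimation. *Ann. Statist.* 8, 231–239.

Etemadi, N. (1981). An elementary proof of the strong law of large numbers. *Z. Wahrsch. verw. Gebiete* 55, 119–122.

Giné, E., Koltchinskii, V. and Zinn, J. (2004). Weighted uniform consistency of kernel density estimators. *Ann. Probab.* 32, 2570–2605.

Greblicki, W. and Krzyzak, A. (1980). Asymptotic properties of kernel estimates of a regression function. *J. Statist. Plann. Inference* 4, 81–90.

Györfi, L., Pestov, V.G., Walk, H. and Weiss, R. (2026). On $k$-nearest-neighbor regression in metric spaces. arXiv:2610.41896.

Hansmann, M., Kohler, M. and Walk, H. (2019). On the strong universal consistency of local averaging regression estimates. *Ann. Inst. Statist. Math.* 71, 1233–1263.

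Härdle, W. (1986). Approximations to the mean integrated squared error with applications to optimal bandwidth selection for nonparametric regression function estimators. *J. Multivariate Anal.* 18, 150–168.

Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables, with applications. *Ann. Statist.* 11, 286–295.

Johnston, G.J. (1982). Probabilities of maximal deviations for nonparametric regression function estimates. *J. Multivariate Anal.* 12, 402–414.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer, Berlin.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, Cambridge University Press, 148–188.

Muckenhoupt, B. (1975). Two weight function norm inequalities for the Poisson integral. *Trans. Amer. Math. Soc.* 210, 225–231.

Rosenthal, H.P. (1970). On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel J. Math.* 8, 273–303.

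Shao, Q.-M. (2000). A comparison theorem on moment inequalities between negatively associated and independent random variables. *J. Theoret. Probab.* 13, 343–356.

Singh, R.S. (1991). $L_p$-norm consistencies of nonparametric estimates of regression, heteroskedasticity and variance of regression estimate when distribution of regressor is known. Discussion Paper 9107, Department of Economics, University of Canterbury.

Spiegelman, C. and Sacks, J. (1980). Consistent window estimation in nonparametric regression. *Ann. Statist.* 8, 240–246.

Stein, E.M. (1961). On limits of sequences of operators. *Ann. of Math.* 74, 140–170.

Stone, C.J. (1977). Consistent nonparametric regression. *Ann. Statist.* 5, 595–645.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36, 299–303.

Walk, H. (2005). Strong universal consistency of smooth kernel regression estimates. *Ann. Inst. Statist. Math.* 57, 665–685.
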